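# Near Instance-Optimality of Monte Carlo Methods for Approximate Top-k Personalized PageRank Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, graph by graph, how many queries are needed to find the $k$ nodes of largest Personalized PageRank when nodes whose values agree within a factor two may be interchanged. We assume that the graph size $n$ is unknown to the algorithm, that the damping factor is $c\in[1/2,1)$, and that the failure probability is $\delta\le 1/100$. Up to a universal constant factor and an additive term $O(\log(1/\delta)/(1-c))$, the answer is the expected number of distinct links used by $\log(1/\delta)/\pi_{(k)}$ random walks, where $\pi_{(k)}$ is the $k$-th largest value. The lower bound holds on every directed or undirected graph. It covers correct algorithms that read incoming links and are tailored to the input. For any fixed relative error, the Monte Carlo End Point method with a cache attains this bound up to a logarithmic factor. That factor is unavoidable, and it becomes constant when $\delta\le 1/n$. For fixed $c$ and fixed relative error, a variant runs in time near-linear in the optimal number of queries. In particular, its time is near-linear in the total out-degree of the top-$k$ nodes, however small $\pi_{(k)}$ is.

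**Key-words:** Personalized PageRank, Monte Carlo Methods, Top-k Lists, Instance Optimality

## 1 Introduction

Personalized PageRank [10] scores the nodes of a graph by the probability that a random walk of geometric length, started at a seed, ends there. It is used for search, for recommendation and for finding local cuts [2]. Often only the $k$ best nodes are wanted. Building on [9, 3], Avrachenkov, Litvak, Nemirovsky, Smirnova and Sokol [4] proposed to detect these nodes by simulating the walk. They showed that roughly $1/\pi_{(k)}$ runs suffice if nodes of similar value may be confused. They also noticed that the effort varies greatly from one seed to another.

We ask whether, for a given graph and seed, any other method could do substantially better. The answer is no, and it rests on two observations.

**Observation 1:** A link has to be read only once. The query cost of a simulation is therefore its *range*, the number of distinct links it uses. The range can be exponentially smaller than the number of runs.

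**Observation 2:** An unread link may lead anywhere. A correct algorithm must probe every set of links that the walk crosses with probability well above $\pi_{(k)}$, because such a set could feed an unseen top node. We shall see that simulating the walk is essentially the cheapest way to probe all these sets.

Page fetches for top-$k$ detection were counted in [5] under a power-law assumption. The methods FORA [14] and TopPPR [15] combine walks with local pushes, and the latter uses incoming links as in [12]. Their bounds grow polynomially with $1/\pi_{(k)}$ or with the size of the graph. Worst-case lower bounds for the single-source problem are given in [11]. None of these results says how hard a given input is.

An algorithm is instance-optimal [8] if it competes with every correct algorithm on every input. Thorup and Wang [13] proved this, up to polylogarithmic factors and for constant $c$, for estimating the PageRank of one prescribed node on a large class of graphs. Bertram, Jensen, Thorup, Wang and Yan [6] proved it, up to polylogarithmic factors, for one prescribed pair in directed graphs of unknown size. These are the closest results to ours. In the top-$k$ problem no target is prescribed, and this changes the answer: forward walks alone are optimal at fixed accuracy.

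Throughout, the size of the graph is unknown, $c\in[1/2,1)$ and $\delta\le1/100$. We prove the following.

* In Section 3 we determine the query complexity of the factor-two top-$k$ basket on every graph. The result is tight up to a constant factor and the total length of $O(\log(1/\delta))$ runs. The constant does not depend on $c$.
* In Section 4 we match this complexity with the cached End Point method, for fixed accuracy, up to a logarithmic factor. The factor is constant when $\delta\le1/n$.
* In Section 5 we show that no algorithm can dispense with the logarithm, with an additive term depending on $c$, or with the tolerance for near ties.
* In Section 6 we attain the bound in running time, for fixed $c$ and fixed accuracy, up to polylogarithmic factors.

## 2 Monte Carlo methods and their competitors

We consider finite graphs without parallel links in which every node $u$ has out-degree $d_u\ge1$. Directed graphs may have loops. In an undirected graph, an edge is one link that can be crossed in both directions.

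A *run* starts at the seed $s$. At each step it stops with probability $1-c$, and otherwise follows a uniformly chosen outgoing link. Its end point has distribution
$$\pi=(1-c)\mathbf 1_s^T[I-cP]^{-1},$$
where $P$ is the transition matrix. We write $\pi_{(1)}\ge\pi_{(2)}\ge\dots$ for the sorted values and assume $\pi_{(k)}>0$. Put
$$L=\frac1{1-c},\qquad \lambda=\log\frac1\delta .$$
The expected number of visits to $v$ is $L\pi_v$. At any moment, the expected number of further steps is at most $cL=L-1$. The letter $C$ and the symbols $O,\Omega$ stand for universal constants.

**Definition 2.1.** A set $B$ of nodes is an *$\varepsilon$-basket* if $\pi_j\le(1+\varepsilon)\pi_i$ for all $i\in B$ and $j\notin B$. An *$\varepsilon$-list* is a sequence of nodes, every initial segment of which is an $\varepsilon$-basket, together with estimates of their values within a factor $1+\varepsilon$.

We take $0<\varepsilon\le1$. If $\pi_{(k)}>(1+\varepsilon)\pi_{(k+1)}$, then an $\varepsilon$-basket of size $k$ is the exact top-$k$ basket. Following [4], we also allow $l<k$ outright mistakes.

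**Definition 2.2.** A *relaxation-$l$ answer* is a set of at most $k$ nodes that shares at least $k-l$ nodes with some $1$-basket of size $k$.

Any $\varepsilon$-basket of size $k-l$ is such an answer, as one sees by adding the $l$ best remaining nodes.

Nodes are named by positive integers. A *query* asks for the out-degree or in-degree of a node, for its $i$-th out-neighbour or in-neighbour, or whether two nodes are linked. Any names may be used, and a query about a nonexistent node is answered accordingly. The algorithm is not told the number of nodes and cannot sample a uniform node.

**Definition 2.3.** An algorithm is *correct* if on every graph it returns a relaxation-$l$ answer with probability at least $1-\delta$. For a given graph $G$ and seed, $\mathrm{OPT}(k,l)$ is the infimum, over correct algorithms, of the expected number of queries made on $G$. If $G$ is undirected, we require correctness only on undirected graphs.

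The competitor in this definition may have the whole of $G$ written into its code. Algorithms for exact baskets, or for $\varepsilon$-lists, are also competitors.

Let $h(A)$ be the probability that a run crosses a link of the set $A$, and write $h_e=h(\{e\})$. Define
$$R(m)=\sum_e\min\{1,mh_e\},\qquad W_k=R(\lambda/\pi_{(k)}).$$
For integer $m$, the expected range of $m$ runs lies between $R(m)/2$ and $R(m)$. Clearly
$$R(m)\le mL,\qquad R(am)\le aR(m)\quad(a\ge1). \tag{1}$$

Suppose that the number $M$ of runs is a stopping time. By Wald's identity, a link $e$ is used with probability at most $h_eE[M]$. Hence the expected range is at most $R(E[M])$. If all answers are cached, each link used accounts for at most two neighbour queries and one degree query. Thus
$$E[\text{number of queries}]\le 1+3R(E[M]). \tag{2}$$

Our method stops by counting hits, as in the sequential estimator of [7].

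**Algorithm 2.1 (MC Cached End Point).** Set $N=\lceil k/\delta\rceil$ and repeat the following stage, caching all answers.

1. Put $y=\lceil500\,\varepsilon^{-2}\log N\rceil$ and start a fresh series of runs. Let $\tau_v$ be the index of the run that ends at $v$ for the $y$-th time.
2. As soon as $k$ nodes have $y$ hits, return them in increasing order of $\tau_v$, with estimates $y/\tau_v$.
3. If more than $N$ distinct end points appear first, replace $N$ by $N^2$ and go to the next stage.

**Illustrating example:** In the *ladder*, the seed is node $1$, each node $j<n$ links to $1$ and to $j+1$, and node $n$ links to $1$. Here $\pi_j=\pi_1(c/2)^{j-1}$, so the end point $k$ takes at least $2^{k-1}$ runs on average to appear. However, $h_e\le L\pi_j$ for links leaving $j$, and so $W_k=O(k+\log(\lambda L))$.

In a *fan*, the seed links to a huge number of middle nodes. Each middle node links to one of a few sinks, where a sink is a node whose only outgoing link is a loop. Reading all the links of the seed is now very expensive, whereas $W_k\le\lambda L/\pi_{(k)}$.

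## 3 Range based performance comparison

**Theorem 3.1.** *Let $c\in[1/2,1)$, $\delta\le1/100$ and $0\le l<k$. On every directed or undirected graph and for every seed,*
$$\frac{W_{k-l}}{1360\,(l+1)}-2\lambda L\ \le\ \mathrm{OPT}(k,l)\ \le\ 1+15\,W_{k-l}.$$
*In particular, $\mathrm{OPT}(k,0)+\lambda L$ and $W_k+\lambda L$ agree up to a universal constant factor.*

A neighbour query *touches* the link it returns. An adjacency query touches the link it asks about, if that link exists. Each query touches at most one link.

We first make Observation 2 precise. Rewiring unread parts of the input is the usual route to such bounds; see [13], and [1] for the underlying notion of a randomized certificate.

**Lemma 3.1.** *Let $\theta=40(l+1)\pi_{(k-l)}$, and let $A$ be a set of links of $G$ with $h(A)\ge\theta$. Then a correct algorithm that halts almost surely on $G$ touches no link of $A$ with probability at most $\delta$.*

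**Proof.** We build a graph $G'$. For each link $(u,v)\in A$, replace $v$ in the out-list of $u$ by a new node $x$, and replace $u$ in the in-list of $v$ by a new node $x'$. In the undirected case, call both $x$ and $x'$ *doors*. In the directed case only $x$ is a door, and $x'$ has just the link to $v$. The old nodes keep their degrees.

Add $l+1$ new *hubs*. Join each door to each hub by $M$ paths of length two, with separate new middle nodes. Attach $M^2$ new leaves to each hub. All these connections are two-way. Thus $G'$ has no parallel links, and it is undirected if $G$ is. Let $\pi'$ be its Personalized PageRank, and let $M\to\infty$.

Runs in $G$ and $G'$ can be coupled until the first crossing of $A$, at which time the run in $G'$ enters a door. The probability of ever stepping from a door to an old node is at most $L/M$. Therefore
$$\pi'_v\le\pi_v+o(1)\quad\text{for every old node }v. \tag{3}$$
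From a door, the run reaches a given hub in two steps with probability $c^2/(2(l+1))-o(1)$. Then, except with probability $o(1)$, it alternates between that hub and its leaves. It ends at the hub with probability $1/(1+c)-o(1)$. So every hub has value at least
$$\frac{\theta c^2}{4(l+1)}-o(1)\ \ge\ \tfrac52\,\pi_{(k-l)}-o(1). \tag{4}$$

Consider a set of $k$ nodes of $G'$, at least $k-l$ of which are old. It omits a hub. By (3), it contains a node of value at most $\pi_{(k-l)}+o(1)$. By (4), it is not a $1$-basket when $M$ is large. Hence every answer containing no new node is wrong on $G'$.

Give the new nodes names above some number $n_0$. Suppose that an execution on $G$ touches no link of $A$ and uses no name above $n_0$ in its queries or output. The same execution then occurs on $G'$, where it is an error. Such executions therefore have probability at most $\delta$. Let $n_0\to\infty$. □

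The range of $\lceil\lambda/\theta\rceil$ runs misses a set $A$ with $h(A)\ge\theta$ with probability at most $\delta$. The next lemma shows that no random set with this property is much smaller.

**Lemma 3.2.** *Let $\theta>0$ and $\delta\le1/100$. Let $Q$ be a random set of links such that $P\{Q\cap A=\emptyset\}\le\delta$ for every fixed $A$ with $h(A)\ge\theta$. Then*
$$R(\lambda/\theta)\le34\,(E|Q|+2\lambda L).$$

**Proof.** Put $q=2E|Q|+4\lambda L$, and suppose that $R(\lambda/\theta)>17q$. Let $w=\lambda/(4q)$, so that $wL\le1/16$. Independently of $Q$, form a set $A$ by including each link independently with probability $w$.

Fix a set $Q_0$ with $|Q_0|\le q$. Then
$$P\{A\cap Q_0=\emptyset\}\ge(1-w)^q\ge e^{-2wq}=\sqrt\delta. \tag{5}$$
Condition on this event. The links outside $Q_0$ are still included independently with probability $w$. We claim that $h(A)\ge\theta$ with conditional probability at least $1/2$.

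Ignore links with $h_e=0$, and put $a_e=\min\{1,\theta/(\lambda h_e)\}$. Let $I_e$ indicate that a run crosses $e$. Let $h_{ef}$ be the probability that it crosses $f$ after its first crossing of $e$. The remaining length of a run has mean at most $L$, so
$$\sum_f h_{ef}\le Lh_e. \tag{6}$$
For fixed $A$, the Bonferroni inequality gives
$$h(A)\ge E\Big[1-\prod_{e\in A}(1-a_eI_e)\Big]\ge X-Y,$$
where
$$X=\sum_{e\in A}a_eh_e,\qquad Y=\sum_{e,f\in A,\ e\ne f}a_eh_{ef}.$$
Here each pair of crossed links is charged to the one crossed first, and we have used $a_f\le1$.

We now average over $A$. First,
$$E[X]=\frac{w\theta}{\lambda}\sum_{e\notin Q_0}\min\{1,\lambda h_e/\theta\}\ge\frac{\theta}{4q}\big(R(\lambda/\theta)-q\big)\ge4\theta .$$
The summands of $X$ are independent and at most $\theta/\lambda$. Hence $\mathrm{Var}\,X\le(\theta/\lambda)E[X]$, and Chebyshev's inequality gives
$$P\{X<E[X]/2\}\le1/\lambda\le1/4 .$$
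By (6), $E[Y]\le wL\,E[X]\le E[X]/16$, so $P\{Y>E[X]/4\}\le1/4$. With probability at least $1/2$ we therefore have $h(A)\ge E[X]/4\ge\theta$, as claimed.

By Markov's inequality, $|Q|\le q$ with probability at least $1/2$. Combining this with (5) and the claim, we obtain
$$P\{Q\cap A=\emptyset,\ h(A)\ge\theta\}\ge\sqrt\delta/4>\delta .$$
Conditioning on $A$ instead shows that this probability is at most $\delta$, a contradiction. □

**Proof of Theorem 3.1.** By Lemma 3.1, we may apply Lemma 3.2 to the set of links touched by a correct algorithm. By (1), $W_{k-l}\le40(l+1)R(\lambda/\theta)$. This gives the lower bound.

For the upper bound, put $a=\pi_{(k-l)}$. The competitor makes $\lceil4\lambda/a\rceil$ cached runs on its input $G'$ and compares every answer with the answer that $G$ would give. If all agree, it returns the exact top-$(k-l)$ basket of $G$. Otherwise it reads the whole reachable graph and computes the answer exactly.

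If one run reveals a discrepancy with probability at least $a/4$, then all runs pass with probability at most $\delta$. If not, coupling the runs gives $|\pi'_v-\pi_v|\le a/4$ for every $v$. In that case the values in $G'$ are at least $3a/4$ inside the stored basket and at most $5a/4$ outside it, so it is a $1$-basket of $G'$. The competitor is therefore correct. By (1) and (2), its expected cost on $G$ is at most $1+15W_{k-l}$. □

## 4 Convergence of the cached method

The competitor just described knows $G$. Algorithm 2.1 does almost as well without that knowledge.

**Theorem 4.1.** *With probability at least $1-\delta$, Algorithm 2.1 returns an $\varepsilon$-list of length $k$. It reads only out-degrees and outgoing links, and its expected number of queries is at most*
$$1+C\varepsilon^{-2}\Big(1+\frac{\log((2+W_k)/\varepsilon)}{\lambda}\Big)W_k .$$

**Proof.** Fix a stage, imagine its series of runs continued forever, and put $\eta=\varepsilon/3$.

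Consider the $i$-th distinct end point $v$ to appear, where $i\le N$. The runs after its first appearance are fresh. If $\tau_v<(1-\eta)y/\pi_v$, then a binomial variable of mean at most $(1-\eta)y$ has reached $y-1$. By the Chernoff bound, this has probability at most $e^{-\eta^2y/8}$.

Next let $v$ be one of the true top $k+1$ nodes, with $\pi_v>0$. If $\tau_v>(1+\eta)y/\pi_v$, then a binomial variable of mean at least $(1+\eta)y-1$ is below $y$. This has probability at most $e^{-\eta^2y/18}$.

Both bounds are at most $N^{-3}$. Their sum over the $N+k+1$ events of a stage, and over all stages, is at most $\delta$. Assume that none of these events occurs, and let $B$ be the output. For $v\in B$,
$$(1-\eta)\,y/\pi_v\ \le\ \tau_v\ \le\ (1+\eta)\,y/\pi_v. \tag{7}$$
Only the upper bound for $v$ outside the true top $k$ needs comment. The stage ends by the time all the true top-$k$ nodes have $y$ hits. Hence $\tau_v\le(1+\eta)y/\pi_{(k)}\le(1+\eta)y/\pi_v$.

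The upper bound in (7) also holds for a best node outside $B$, which can be chosen among the top $k+1$. If $j$ is this node, or a node listed after $i$, then $\tau_i<\tau_j$. So
$$\pi_j\le\frac{1+\eta}{1-\eta}\,\pi_i\le(1+\varepsilon)\pi_i .$$
Together with (7), this proves correctness.

We turn to the cost. Any block of $\lceil2y/\pi_{(k)}\rceil$ runs gives $y$ hits to every top-$k$ node with probability at least $1-ke^{-y/4}\ge1/2$. A stage therefore makes at most $6y/\pi_{(k)}$ runs on average. The number of distinct end points is at most the range plus one, so its mean is at most $1+6yW_k$. By Markov's inequality, a stage with
$$N\ge N^*:=\big(C(2+W_k)/\varepsilon^2\big)^2$$
is abandoned with probability at most $1/4$.

For each top-$k$ node $v\ne s$, the links into $v$ have $\sum h_e\ge\pi_{(k)}$, so they contribute at least $1$ to $W_k$. Each link is counted at most twice, whence $k\le1+2W_k$.

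Put $\Lambda=\log((2+W_k)/(\varepsilon\delta))$. The first stage with $N\ge N^*$ then has $\log N\le C\Lambda$. Since $\log N$ doubles at each stage, the expected total number of runs is at most $C\varepsilon^{-2}\Lambda/\pi_{(k)}$. The theorem follows from (1) and (2). □

Combining Theorems 3.1 and 4.1, and using $W_k\le n^2$, we obtain our main result.

**Theorem 4.2.** *Fix $\varepsilon\in(0,1]$, and let $c\in[1/2,1)$ and $\delta\le1/100$. On every directed or undirected graph and for every seed, Algorithm 2.1 with $k-l$ in place of $k$ is correct. Its expected number of queries is at most*
$$C_\varepsilon\,(l+1)\Big(1+\frac{\log(2+W_{k-l})}{\lambda}\Big)\big(\mathrm{OPT}(k,l)+\lambda L\big),$$
*where $C_\varepsilon$ depends only on $\varepsilon$. If the graph has at most $1/\delta$ nodes, the factor containing the logarithm is at most $4$.*

**Illustrating example (cont.):** Fix $c$ and $\varepsilon$. On the ladder, the proof of Theorem 4.1 and (2) give $O(k+\log\lambda)$ queries, although the number of runs is exponential. On a fan, the number of queries does not depend on the degree of the seed. The algorithm need not know which case it faces.

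## 5 Solution relaxation and its limits

Two economies were proposed in [4]: giving up the order and the values, and accepting a few wrong nodes. Theorem 4.2 bounds both, apart from the term $\lambda L$.

Take fixed accuracy and $\delta\le1/n$. Then the ordered list with its values costs only a constant factor more than the bare basket. Accepting $l$ mistakes saves at most a factor $O(l+1)$ beyond replacing $k$ by $k-l$. Access to incoming links saves at most a constant factor, although it may save more as $\varepsilon\to0$.

We now show that the qualifications in Theorem 4.2 are needed.

**Theorem 5.1.** *Fix $\delta\le1/100$ and $l=0$, and consider directed graphs.*

*(i) Let $c=1/2$ and $k=2$. For every correct algorithm and every large $K$, there is a graph with $\mathrm{OPT}=O(\lambda K)$ on which the algorithm makes $\Omega(K\log K)$ expected queries.*

*(ii) Let $k=1$ and let $L$ be large. For every correct algorithm, there is a graph with $\mathrm{OPT}=O(\lambda L^{1/3})$ on which the algorithm makes $\Omega(L^{2/3})$ expected queries.*

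*(iii) Let $c=1/2$ and $k=2$, and require the exact basket. For every algorithm correct in this sense and every small $\eta$, there is a graph on which it makes $\Omega(\eta^{-2})$ expected queries, while another such algorithm makes $O(\lambda/\eta)$.*

**Proof.** We use random fans with $M$ middle nodes, whose targets are drawn independently from a distribution $\mu$. Pad the in-list of every sink to length $M^2$ with unreachable nodes, and order it randomly. Give all nodes other than the seed and the sinks random distinct names from $\{1,\dots,M^4\}$, avoiding the names already in use.

Fix $q$ and let $M\to\infty$. With probability $1-o(1)$, the first $q$ queries guess no unseen name and receive only padding nodes from the in-lists of sinks. Up to an error $o(1)$, their answers can therefore be simulated from $q$ independent samples of $\mu$.

Call a graph typical if its target frequencies are within $M^{-1/3}$ of $\mu$. This has probability $1-o(1)$. A correct algorithm with expected cost at most $q/10$ on all typical graphs answers correctly within $q$ queries with probability at least $0.89-o(1)$.

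(i) Take $K$ sinks. Let $\mu$ give weight $4/(K+3)$ to one unknown sink and $1/(K+3)$ to each of the others. The only valid answer consists of the seed and that sink. The relative entropy of $\mu$ with respect to the uniform distribution is $O(1/K)$. Fano's inequality gives $q=\Omega(K\log K)$. Theorem 3.1 and (1) give $\mathrm{OPT}=O(\lambda K)$.

(ii) Put $\eta=L^{-1/3}$. Each middle node links either to a sink $t$ or to its own path of $\lfloor\eta L\rfloor$ further nodes. We compare two families.

* In the first, $t$ is chosen with probability $1/3+\eta$, and each path ends in a loop. The only valid answer is $t$.
* In the second, $t$ is chosen with probability $1/3-\eta$, and all paths lead to a common sink with a random name. Its value is at least $c^2(2/3+\eta)(1-\eta)-o(1)>2\pi_t$, so $t$ is invalid.

Fewer than $\lfloor\eta L\rfloor$ queries do not reach the end of a path, so the simulation by samples still applies. Distinguishing the probabilities $1/3\pm\eta$ takes $\Omega(\eta^{-2})$ samples. Thus the cost on some typical graph of the first family is $\Omega(\min\{\eta L,\eta^{-2}\})=\Omega(L^{2/3})$.

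A competitor that knows this graph checks the degree of $s$ and checks that $t$ is a sink. It then picks $\lceil4\lambda/\eta\rceil$ random positions in the list of $s$, and checks each middle node found there, its degree and its target. It returns $t$ if all checks pass, and computes the exact answer otherwise. If more than a fraction $\eta/4$ of the positions are faulty, it notices with probability at least $1-\delta$. If not, $t$ has value at least $c^2(1/3+\eta/2)\ge1/3$ and is a valid answer. Hence $\mathrm{OPT}=O(\lambda/\eta)$.

(iii) Take two sinks with weights $1/2\pm\eta$, in unknown order. Finding the better one takes $\Omega(\eta^{-2})$ samples. The competitor of Theorem 3.1, with $a$ replaced by the gap between the two sinks, returns the exact basket and makes $O(\lambda/\eta)$ queries. □

## 6 Application to fast computation of top-k lists

The cache saves queries but not time, as the ladder shows. To save time, we move probability mass in bulk by the push operation of [2]. We then finish with runs and halve a threshold at each stage, as in [14].

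The step that removes the dependence on $\pi_{(k)}$ is to *freeze* a node once all the remaining mass is negligible compared with its own value. Each node then stays active for only logarithmically many stages. A time bound free of the size of the value was obtained for a single pair in [6].

We keep nonnegative row vectors $p,r,b$, initially $p=b=0$ and $r=\mathbf 1_s^T$. A *push* at $u$ removes the mass $x=r_u$ and adds $(1-c)x$ to $p_u$. For each out-neighbour $v$, it adds $cx/d_u$ to $r_v$, or to $b_v$ if $v$ is frozen. Freezing $u$ moves $r_u$ to $b_u$. We number the pushed nodes $i_u=1,2,\dots$ in the order of their first pushes.

**Algorithm 6.1 (MC Push and Freeze).** Put $\eta=\varepsilon/8$. For $j=1,2,\dots$, with $\theta_j=2^{-j}$, do the following.

1. While some node has $r_u\ge\theta_jd_u$, push at such a node, chosen by a fixed rule. Then set $\rho_j=\sum_ur_u$.
2. Put $\Lambda_j=\log\big((j+\rho_j/\theta_j)/(\eta\delta)\big)$. Make $m_j=\lceil36\eta^{-2}\Lambda_j\rho_j/\theta_j\rceil$ runs from the initial distribution $r/\rho_j$. Let $x_v$ be $p_v$ plus $\rho_j$ times the fraction of these runs that end at $v$. If $\rho_j=0$, let $x=p$.
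3. Give the permanent label $x_v$ to each unlabelled node with $x_v\ge\theta_j$. If at least $k$ nodes are labelled, return the $k$ with the largest labels, in order, with their labels as estimates.
4. Freeze every pushed node with $p_u\ge2i_u^2\rho_j/\eta$.

**Theorem 6.1.** *Let $c\in[1/2,1)$, $\delta\le1/100$ and $S=1+R(1/\pi_{(k)})$. With probability at least $1-\delta$, Algorithm 6.1 returns an $\varepsilon$-list of length $k$. With unit-cost real arithmetic, its expected running time is*
$$O\Big(\varepsilon^{-2}L^2S\,\log^3\frac{LS}{\varepsilon\delta}\Big).$$
*Moreover, $S=O(\mathrm{OPT}(k,0)+\lambda L)$ and $S=O(L^2V_k)$, where $V_k$ is the total out-degree of an exact top-$k$ basket.*

**Proof.** Let $\Pi=(1-c)[I-cP]^{-1}$. Since $\Pi=(1-c)I+cP\Pi$, pushes and freezing preserve the identity
$$\pi=p+r\Pi+b\Pi. \tag{8}$$
In particular, $p_u\le\pi_u$ and $r_u\le L\pi_u$.

*The error from freezing.* The total mass of $r+b$ never increases, and $b$ never decreases. If $u$ is frozen at stage $j$, then at all later times
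$$b_u\le\rho_j\le\frac{\eta\,\pi_u}{2i_u^2}.$$
A run visits $u$ with probability at least $\pi_u$, so $\pi_v\ge\pi_u\Pi_{uv}$. Therefore
$$(b\Pi)_v\le\sum_u\frac{\eta}{2i_u^2}\,\pi_u\Pi_{uv}\le\eta\,\pi_v. \tag{9}$$

*The sampling error.* Fix a stage with $\rho_j>0$, and group the nodes according to the measure $r\Pi$, which has total mass $\rho_j$. Nodes of mass at least $\eta\theta_j/4$ form singletons. Pack the others into groups of mass below $\eta\theta_j/2$, all but one of which have mass at least $\eta\theta_j/4$. There are at most $1+4\rho_j/(\eta\theta_j)$ groups.

By the Chernoff bound, the estimate for a group of mass $g$ errs by more than $(\eta/2)\max\{g,\theta_j\}$ with probability at most $2e^{-3\Lambda_j}$. The sum over the groups is at most $\delta/(2j^2)$. Outside this event, each member of a packed group has both true and estimated mass in $[0,\eta\theta_j]$. With (8) and (9), we obtain
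$$|x_v-\pi_v|\le2\eta\max\{\pi_v,\theta_j\}\quad\text{for all }v. \tag{10}$$
This also holds when $\rho_j=0$.

With probability at least $1-\delta$, (10) holds at every stage. Each label is then within a factor $(1-2\eta)^{-1}$ of the true value. If $j$ is the last stage, all labels are at least $\theta_j$, while unlabelled nodes have value at most $\theta_j/(1-2\eta)$. Since $(1-2\eta)^{-2}\le1+\varepsilon$, the output is an $\varepsilon$-list.

*The total residual mass.* Steps 1 and 4 are deterministic. Let $J$ be the first index with $\theta_J\le\pi_{(k)}/2$, and put
$$D=\sum_u\min\{d_u,\ L\pi_u/\theta_J\}\ge1 .$$
The expected number of steps from $u$ along an outgoing link $e$ is $cL\pi_u/d_u$, and this is at most $Lh_e$. Also $\theta_J>\pi_{(k)}/4$, and a link has at most two directions. Hence
$$D\le16L\,R(1/\pi_{(k)}). \tag{11}$$

Let $j\le J$. After step 1 we have $r_u\le\min\{\theta_jd_u,L\pi_u\}$, so $\rho_j\le D\theta_j$. Each pushed node contributes its full degree to $D$, so $i_u\le D$.

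Put $K=4D^3/\eta$ and suppose that $\pi_u\ge K\theta_j$. By (8) and (9),
$$p_u\ge(1-\eta)\pi_u-\rho_j\ge\pi_u/2\ge2i_u^2\rho_j/\eta ,$$
so $u$ is frozen by the end of stage $j$. Thus $u$ can contribute to $\rho_j$ only if $\pi_u/\theta_j<2K$.

The stages with $L\pi_u/\theta_j\le1$ contribute a geometric series, of sum at most $2\min\{1,L\pi_u/\theta_J\}$, to $\sum_j r_u/\theta_j$. There are $O(\log(KL))$ other stages in which $u$ contributes, and each adds at most $\min\{d_u,L\pi_u/\theta_J\}$. Writing $\Lambda=\log(LS/(\varepsilon\delta))$, we get
$$\sum_{j\le J}\rho_j/\theta_j=O(D\Lambda). \tag{12}$$

*The number of stages.* Suppose that $j<J$ and $2\theta_j<1-c$. The set $\{v:\pi_v>2\theta_j\}$ contains $s$ and has fewer than $k$ nodes, so some link $(u,v)$ leaves it. Since $\pi_v\ge c\pi_u/d_u$, we have $2<\pi_u/\theta_j\le4d_u$. A given $u$ satisfies this for at most $2\min\{d_u,\pi_u/\theta_J\}$ indices $j\le J$. Therefore $J\le2D+\log_2L+2$, and $\Lambda_j=O(\Lambda)$ for $j\le J$.

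*The running time.* A push at $u$ in stage $j$ makes $O(d_u)=O(r_u/\theta_j)$ updates and lowers the mass of $r$ by at least $r_u/L$. So stage $j$ makes $O(L\rho_{j-1}/\theta_{j-1})$ updates, where $\rho_0=\theta_0=1$.

We keep balanced search trees keyed by $r_u/d_u$, by $p_u/i_u^2$ for unfrozen nodes, and by $p_u$ for unlabelled nodes. Subtree sums of $r$ let us draw starting points. Each update or draw costs $O(\Lambda)$, and a run takes expected time $O(L\Lambda)$. Step 3 inspects only the end points of the current stage and the unlabelled nodes with $p_u\ge\theta_j$.

By (12), the first $J$ stages make $O(\varepsilon^{-2}D\Lambda^2)$ runs. They take expected time $O(\varepsilon^{-2}LD\Lambda^3)$, which by (11) is the stated bound.

At any stage $j\ge J$, inequality (10) forces termination. Hence stage $J+i$ is reached with probability at most $8^{-i}$. Repeating the estimates with $J+i$ in place of $J$ multiplies $D$ by at most $2^i$ and the cost by $O(4^i)$. The resulting series converges.

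*The bounds on $S$.* The first follows from Theorem 3.1. For the second, let $T=\{v:\pi_v>\pi_{(k)}\}$, whose total out-degree is at most $V_k-1$. The first node that a run visits outside $T$ is either $s$ or an out-neighbour of $T$. There are at most $V_k$ such nodes, and each is visited with probability at most $L\pi_{(k)}$. So a run makes on average at most $L^2V_k\pi_{(k)}$ steps from nodes outside $T$. It follows that $R(1/\pi_{(k)})\le V_k+L^2V_k$. □

The last bound supports the remark in [4] that seeds with many neighbours are the expensive ones. For fixed $c$ and $\varepsilon$, a top-$k$ list can be costly only if its own members have many outgoing links. We leave open whether the factor $L^2$ can be removed from the running time, as it was from the number of queries.

**Illustrating example (cont.):** On the ladder, $V_k\le2k$. For fixed $c$, $\varepsilon$ and $\delta$, Algorithm 6.1 takes expected time $O(k\log^3(2k))$, in place of exponentially many runs.
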